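# Learning Random Monotone DNF by Leaving One Term Out

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Sellie's theorem that a random monotone $c\log(n)$-DNF formula is exactly learnable in polynomial time from uniform examples. Earlier proofs control a Fourier coefficient by counting the ways in which several terms can cover a set of variables. We replace that analysis with Parseval's identity, applied to the formula with one term deleted. The proof covers the whole range of the theorem, and it improves the sample size, the running time and the failure probability.

## 1 Introduction

Intuitively, a term can be found because it raises the Fourier coefficients of all its subsets by the same amount, and the rest of the formula is unlikely to cancel the increase. If $t$ is a term of $f$, and $g$ consists of the other terms, then for every $s\subseteq t$ we have

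$$\hat f(s)=\hat g(s)+\Pr\{t\text{ is the only satisfied term}\}.$$

We need no structural information about $\hat g$. Like every Boolean function, $g$ has only polynomially many noticeable coefficients. Since $t$ is chosen independently of $g$, it is very likely to contain a constant-size set, a *seed*, such that $\hat g$ is small on every set between the seed and $t$. On all these sets $\hat f$ is large.

Our algorithm therefore starts from the constant-size sets and adds one variable at a time, keeping a set as long as its coefficient is large. It reaches every term. It may also keep sets that lie in no term, and we make no attempt to rule this out. Parseval's identity says that there are few of them, and the negative examples remove them at the end.

### 1.1 Motivation and Past Work

The problem of learning DNF goes back to Valiant [15]. Angluin [2] learned monotone DNF with membership queries, and Verbeurgt [16] learned DNF from uniform examples in quasi-polynomial time. Aizenstein and Pitt [1] suggested learning most formulas instead of all of them. Jackson and Servedio [7] did so for random monotone DNF with $O(n^{2-\gamma})$ terms.

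Sellie [13], and independently Jackson, Lee, Servedio and Wan [6], reached any polynomial number of terms. Sellie's theorem gives exact identification, and she later extended it to non-monotone formulas [14]. Both [13] and [6] show that a Fourier coefficient decides whether a small set of variables lies in a term. For this they bound the contribution of families of terms that cover the set, using regularity properties that must then be verified for random formulas. Our proof needs neither the two-sided test nor the bounds on covers.

Several of our ingredients are borrowed.

- The statistic, and its connection with uniquely satisfied terms, come from [13, 6].
- Growing sets one variable at a time, with Parseval's identity bounding the list, is the procedure of Kalai and Teng [9] and Kalai, Samorodnitsky and Teng [8]. They use it for randomly perturbed product distributions. This way of bounding a list also appears in Kushilevitz and Mansour [10].
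- Discarding candidates that a negative example satisfies is Valiant's elimination method [15]. In hypergraph learning it is called COMP; see [3].
- Lemma 6 is a version of [7, Lemma 3.6] and [13, Lemma 28]. It uses positive correlation as Sellie does, with one exponential moment in place of her three cases.

The step we have not found in earlier work is the combination of Lemmas 4 and 5: the error in the statistic is a coefficient of a function independent of the term, so Parseval's identity controls it.

**Theorem 1.** *Fix $c>0$. Let $f$ be a random monotone DNF with $m\le 2^{k+1}c\log\log(n)$ terms of size $k=c\log(n)$. With probability $1-n^{-\Omega(\log n)}$ over $f$, Algorithm **Grow and Prune** returns exactly the terms of $f$ with probability at least $1-\exp(-n)$ over its examples. It uses $n^{2c+1+o(1)}$ examples and time $n^{4c+2+o(1)}$.*

The corresponding bounds in [13], for the largest $m$, are probability $1-n^{-\Omega(\log\log n)}$ over $f$, $n^{3c+3+o(1)}$ examples, and time $n^{4c+4+o(1)}$.

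Our algorithm is a variant of Sellie's. For readers who want the theorem for her unmodified algorithm, or for every formula that is well behaved in her sense, the Appendix gives a short separate proof of both. Theorem 1 does not depend on the Appendix.

### 1.2 The Model and Random Functions

We use the model of [13]. The terms $t_1,\dots,t_m$ of $f$ are independent, uniformly random $k$-element subsets of a set $X$ of $n$ variables. The learner knows $n$ and $k$, and receives independent uniform examples labeled by $f$.

Throughout, $\log$ is to base 2, $k$ is an integer, and $n$ is sufficiently large in terms of $c$. Asymptotic notation refers to $n\to\infty$ with $c$ fixed, uniformly in $m$.

## 2 Notation and Definitions

A *$j$-set* is a subset of $X$ of size $j$. We identify an example with the set $e\subseteq X$ of variables that it makes true. Thus $f(e)=1$ if $e$ contains a term, and $f(e)=0$ otherwise. Let $f_i$ be the formula obtained by deleting the $i$th term. Our parameters are

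$$L=\lceil 2c\log\log(n)\rceil,\qquad \theta=2^{-k}4^{-2L-5},\qquad d=\lfloor 2c\rfloor+1 .$$

Thus $m\le L2^k$, $\theta=n^{-c-o(1)}$, and $d>2c$.

For $s\subseteq X$ and a $\{0,1\}$-valued function $g$, let

$$\chi_s(e)=(-1)^{|s\setminus e|},\qquad \hat g(s)=\mathbf E_e\{g(e)\chi_s(e)\}.$$

The quantity $I_s$ of [13] is $2^n\hat f(s)$.

**Definition 2.** *A set $s$ is* heavy *for $g$ if $|\hat g(s)|\ge\theta$. A $d$-set is a* seed *for $g$ if it is contained in no heavy set of size at most $k$.*

**Definition 3.** *For any $k$-set $u$, let*

$$p(u)=\Pr_e\{e\text{ contains }u\text{, and contains no term of }f\text{ other than }u\}.$$

If $u$ is a term, $p(u)$ is the probability that it is the only satisfied term. Otherwise, $p(u)$ is the probability of drawing a negative example that contains $u$.

We use three standard facts.

- *Parseval's identity* [12]. We have $\sum_s\hat g(s)^2=\mathbf E\{g^2\}\le1$. Hence at most $\theta^{-2}$ sets are heavy for $g$.
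- *Harris's inequality* [4]. For a uniformly random subset of a finite set, events $A_1,\dots,A_r$ that are preserved by removing elements satisfy $\Pr\{\bigcap_i A_i\}\ge\prod_i\Pr\{A_i\}$.
- *Hoeffding's inequality* [5]. The average of $N$ independent random variables in $[-1,1]$ differs from its expectation by more than $\epsilon$ with probability at most $2\exp(-N\epsilon^2/2)$.

Section 3 gives the algorithm. Subsections 4.1 to 4.3 prove one lemma each, and Subsection 4.4 deduces Theorem 1.

## 3 The Algorithm for Finding $f$ Using $\hat f(s)$

> **Algorithm Grow and Prune**
>
> 1. Draw $N=4n/\theta^2$ labeled examples. Say that a set $s$ *passes* if the average $\tilde f(s)$ of $f(e)\chi_s(e)$ over this sample is at least $2\theta$.
> 2. Let $S_d$ be the family of $d$-sets that pass.
> 3. For $j=d,\dots,k-1$:
>    - If $|S_j|>\theta^{-2}$, stop and report failure.
>    - Let $S_{j+1}$ be the family of passing sets $s\cup\{x\}$ with $s\in S_j$ and $x\in X\setminus s$.
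> 4. Return the members of $S_k$ that are contained in no negative example of the sample.

The algorithm examines at most $n^d+kn\theta^{-2}\le n^{2c+1+o(1)}$ sets. Each costs $O(kN)$ operations, and $N=n^{2c+1+o(1)}$. This gives the sample and time bounds of Theorem 1.

## 4 Approximating $p(t)$ by $\hat f(s)$

### 4.1 An Observation about $\hat f(s)$

We begin with the identity from the introduction.

**Lemma 4.** *If the terms of $f$ are distinct and $s\subseteq t_i$, then $\hat f(s)=\hat f_i(s)+p(t_i)$.*

**Proof:** The function $f-f_i$ is the indicator of the event that $t_i$ is the only satisfied term. On this event $s\subseteq t_i\subseteq e$, so $\chi_s(e)=1$. Hence $\mathbf E\{(f-f_i)\chi_s\}=p(t_i)$. □

### 4.2 Random Terms Contain Seeds

The next lemma controls the error $\hat f_i(s)$. It holds for every Boolean function.

**Lemma 5.** *For every $\{0,1\}$-valued function $g$, a uniformly random $k$-set contains a seed for $g$ with probability $1-n^{-\Omega(k)}$. The bound is uniform in $g$.*

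**Proof:** There are at most $\theta^{-2}$ heavy sets, and a set of size at most $k$ has at most $k^d$ subsets of size $d$. So the number of $d$-sets that are not seeds is at most $B=\theta^{-2}k^d=n^{2c+o(1)}$.

Every $k$-set is a union of $\lceil k/d\rceil$ of its $d$-subsets. Hence at most $B^{\lceil k/d\rceil}=n^{(2c/d+o(1))k}$ of the $k$-sets contain no seed. The total number of $k$-sets is at least $(n/k)^k=n^{(1-o(1))k}$, and $2c/d<1$. □

### 4.3 Bounding $p(u)$

One bound serves two purposes. For a term it shows that the increase in Lemma 4 is large. For any other $k$-set it supplies a negative example that exposes the set.

**Lemma 6.** *With probability at least $1-n^{-k}$ over $f$, every $k$-set $u$ has $p(u)\ge4\theta$.*

**Proof:** Fix $u$, and let $Y_i=2^{|t_i\cap u|-k}$ and $W(u)=\sum_{i=1}^mY_i$. Given that $e\supseteq u$, a term $t_i\ne u$ is satisfied with probability $Y_i\le\frac12$. We apply Harris's inequality to $e\setminus u$, and use $1-y\ge4^{-y}$ for $0\le y\le\frac12$. For every $f$ this gives

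$$p(u)\ \ge\ 2^{-k}\prod_{i:\,t_i\ne u}(1-Y_i)\ \ge\ 2^{-k}4^{-W(u)}.\tag{1}$$

There are at most $n^k$ choices of $u$, so it suffices to show that $\Pr_f\{W(u)>2L+4\}\le n^{-2k}$.

A random term contains a given $j$-set with probability at most $(k/n)^j$, so

$$\Pr\{|t_i\cap u|\ge j\}\le (k^2/n)^j.\tag{2}$$

Let $\lambda=\frac12k\ln n$. For $1\le j\le k$ we have $2^{j-k}\le j/k$, and so $\exp(\lambda2^{j-k})\le n^{j/2}$. Using $\exp(y)-1\le y\exp(y)$ and summing over the values $j$ of $|t_i\cap u|$, we get

$$\mathbf E\{\exp(\lambda Y_i)\}-1\ \le\ \lambda2^{-k}\Bigg(\exp(\lambda2^{-k})+\sum_{j=1}^k\Big(\frac{2k^2}{\sqrt n}\Big)^j\Bigg)\ \le\ 2\lambda2^{-k},$$

since the expression in large parentheses tends to 1. The $Y_i$ are independent and $m\le L2^k$, so $\mathbf E\{\exp(\lambda W(u))\}\le\exp(2\lambda L)$. Markov's inequality now gives

$$\Pr\{W(u)>2L+4\}\le\exp(-4\lambda)=n^{-2k}.\qquad\square$$

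### 4.4 Finding the Terms

**Proof of Theorem 1:** With probability $1-n^{-\Omega(\log n)}$, the formula has the following three properties.

- The terms are distinct. This fails with probability at most $m^2/\binom nk$.
- Each $t_i$ contains a seed for $f_i$. Since $t_i$ is independent of $f_i$, we may condition on the other terms and apply Lemma 5. We then take a union bound over the $m\le n^{c+o(1)}$ values of $i$.
- Every $k$-set $u$ has $p(u)\ge4\theta$. This is Lemma 6.

Fix such an $f$. We ask two things of the sample:

1. $|\tilde f(s)-\hat f(s)|\le\theta$ for every $s\subseteq X$.
2. Every $k$-set that is not a term is contained in a negative example of the sample.

For any one set, the first fails with probability at most $2\exp(-2n)$, by Hoeffding's inequality. The second fails with probability at most $(1-4\theta)^N\le\exp(-2n)$. So both hold for all sets, except with probability at most $3\cdot2^n\exp(-2n)\le\exp(-n)$. Assume that they do.

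Every passing set is heavy for $f$. By Parseval's identity, the algorithm does not report failure.

Let $s_0\subseteq t_i$ be a seed for $f_i$. If $s_0\subseteq s\subseteq t_i$, then $s$ is not heavy for $f_i$, so Lemma 4 gives

$$\tilde f(s)\ \ge\ p(t_i)+\hat f_i(s)-\theta\ \ge\ 4\theta-\theta-\theta\ =\ 2\theta .$$

Thus all these sets pass. Adding the variables of $t_i\setminus s_0$ to $s_0$ one at a time shows that $t_i\in S_k$.

Step 4 keeps every term, because no negative example contains a term. It discards every other member of $S_k$, by the second property of the sample. □

## 5 Future Work

The same proof allows $m\le a2^k\log(n)$ for any constant $a>0$. Take $L=\lceil a\log(n)\rceil$, so that $\theta=\Theta(n^{-c-4a})$, and replace $c$ by $c+4a$ in $d$ and in the resulting exponents. It would be interesting to find the best exponents in this range.

Up to signs, Lemmas 4 and 5 do not use monotonicity. An equally short substitute for Lemma 6 should therefore simplify the non-monotone theorem of [14] as well. We have not carried this out.

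## APPENDIX

## A The Unmodified Algorithm

Sellie's algorithm has no pruning step, so its analysis must also show that sets lying in no term are rejected. The cancellation argument below is hers; related bounds by covers appear in [6, 11]. We only shorten the counting.

Let $\beta=\lceil\log\log\sqrt[3]n\rceil$. Her algorithm starts from sets of size $c+2$, so here $c$ is a positive integer. It *accepts* $s$ if an estimate of $\hat f(s)$ from $n^{3c+3}2^{|s|}$ examples exceeds $n^{-c-1/5}$. It lists the accepted $(c+2)$-sets and grows them through accepted sets to size $\beta$. For each resulting $s$ it outputs the term $\{x: s\cup\{x\}\text{ is accepted}\}$.

We use two conditions on $f$.

- **(a)** Any two terms share fewer than $\beta$ variables.
- **(b)** Each set $r$ with $1\le|r|\le c$ lies in at most $k^{c+2}n^{c-|r|}$ terms.

Every well behaved formula [13, Definition 19] satisfies both. The large $z$ property gives (a). The small $z$ property bounds the count in (b) by $3Ln^c(k/n)^{|r|}$, which is smaller than required.

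**Theorem 7.** *A random $f$ satisfies (a) and (b) with probability at least $1-n^{2c-\beta+o(1)}$. For every $f$ with at most $L2^k$ terms of size $k$ that satisfies (a) and (b), Sellie's algorithm finds $f$ in polynomial time with probability at least $1-\exp(-n)$.*

**Proof:** By (2), condition (a) fails with probability at most $m^2(k^2/n)^\beta\le n^{2c-\beta+o(1)}$. The count in (b) is binomial with mean $\mu\le Lk^cn^{c-|r|}$. It reaches $R=k^{c+2}n^{c-|r|}$ with probability at most $\mu^R/R!\le(3\mu/R)^R\le2^{-k^2}$. A union bound over the at most $cn^c$ sets $r$ proves the first claim.

Now assume (a) and (b). For a term $t$, we split $W(t)$ into the contributions of $t$, of the terms disjoint from $t$, and of the rest:

$$W(t)\le1+L+k\cdot k^{c+2}n^{c-1}\cdot2^{\beta-k}\le L+2.$$

So $p(t)\ge4\theta$ by (1).

Let $c+2\le|s|\le\beta+1$. Grouping the examples that agree outside $s$ gives

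$$\hat f(s)=2^{-n}\sum_{e\supseteq s}\Delta(e),\qquad \Delta(e)=\sum_{r\subseteq s}(-1)^{|r|}f(e\setminus r).$$

For $e\supseteq s$, let $T_e$ be the set of terms contained in $e$. There are three cases.

1. Some variable of $s$ lies in no member of $T_e$, or some member of $T_e$ is disjoint from $s$. Then for some $x\in s$, the value $f(e\setminus r)$ does not depend on whether $x\in r$. So $\Delta(e)=0$.
2. $T_e$ is nonempty and all its members contain $s$. Then only $r=\emptyset$ contributes, and $\Delta(e)=1$. Let $q(s)$ be the probability that a uniform example is of this kind.
3. Otherwise, choose a member of $T_e$ that does not contain $s$. For each variable of $s$ that it misses, choose a member containing that variable. This gives $v$ distinct satisfied terms, with $2\le v\le|s|$, whose intersections $r_1,\dots,r_v$ with $s$ are nonempty and cover $s$.

To bound the probability of case 3, fix $v$ and $r_1,\dots,r_v$, and let $z_i=\min(|r_i|,c)\ge1$. Then $\sum_i z_i\ge c+1$, because either some $z_i$ equals $c$ or the sum is at least $|s|$.

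By (b), at most $\prod_i k^{c+2}n^{c-z_i}$ tuples of terms have these intersections. By (a), any $v$ distinct terms have at least $vk-v^2\beta$ variables in their union. So the probability that some such tuple of distinct terms is satisfied is at most

$$n^{-cv}2^{v^2\beta}\prod_{i=1}^v k^{c+2}n^{c-z_i}\ \le\ n^{-c-1+o(1)},$$

where we used $v,\beta=O(\log\log n)$. There are at most $|s|2^{|s|^2}=n^{o(1)}$ choices of $v,r_1,\dots,r_v$, and $|\Delta(e)|\le2^{|s|}=n^{o(1)}$. Hence

$$|\hat f(s)-q(s)|\le n^{-c-1+o(1)}.$$

If $s$ lies in no term, then $q(s)=0$. If $s$ lies in a term $t$, then $q(s)\ge p(t)\ge n^{-c-o(1)}$. By Hoeffding's inequality and a union bound, all estimates are accurate to within $n^{-c-1}$ with probability at least $1-\exp(-n)$. In that event a tested set is accepted exactly when it lies in a term.

The algorithm therefore lists exactly the $\beta$-subsets of terms. By (a), each lies in just one term, which the last stage outputs. The number of estimates is at most $n^{c+2}+\beta mk^\beta n$, which is polynomial in $n$. □
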